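# The Sample Size of Kernel Two-Sample Tests When Weak, Independent Confounders Are Hidden at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted two-sample tests compare the outcomes of two groups after balancing their confounders. We determine how much data this comparison needs when each confounder is recorded only with a known probability $q$. We assume that the confounders are independent within each group and individually weak, and that the recorded ones have known marginal laws. Outcomes may depend on all confounders in any way, and error probabilities are averaged over the recorded set. When the Kullback–Leibler divergence $D$ between the groups is large, the required sample size is

$$\exp\{(\kappa(q)+o(1))D\},\qquad \kappa(q)=\frac{\operatorname{arccosh}(1/q)}{\sqrt{1-q^2}} .$$

Below this size, no test can tell a treatment with no effect from one that affects almost everybody. Above it, a kernel test with explicit signed weights detects every fixed maximum mean discrepancy. Nonnegative weights computed from the covariates, such as kernel mean matching, need the larger exponent $1/q$, at least, to remove the bias.

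## 1 Introduction

Two groups in an observational study can have different outcomes only because different people were selected into them. Bellot and van der Schaar [3] address this with a weighted maximum mean discrepancy (WMMD). Their guarantees require all confounders to be recorded, and their deviation bound worsens as the groups become less comparable. In their Section 5.1.3 they delete a proportion $p$ of the confounders from a Gaussian simulation. Every test they compare then loses control of its type I error, and they caution against expecting consistency.

As an illustration, suppose that entry into a training program depends on a great many personal traits, each of which matters a little. Together the traits separate participants from non-participants almost perfectly. A survey asks about a random tenth of them, and the analyst wants to know whether the program changes earnings. Two difficulties now meet. Few individuals have a counterpart in the other group, and most of the traits that would identify a counterpart are missing.

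Each difficulty has been studied separately. Divergences between groups accumulate over covariates [6], and importance sampling across a divergence $D$ typically needs about $e^D$ observations [4]. Treating the recorded confounders as a random sample of all confounders goes back to [2], and extrapolating from that sample is proposed in [13]. To our knowledge, the sample size needed when both difficulties are present has not been determined.

**Contributions.** We find its exact exponent for weak, independent confounders recorded with known probability $q=1-p$.

- No test works with $e^{(\kappa(q)-\varepsilon)D}$ observations as $D\to\infty$ (Theorem 1).
- A WMMD with signed weights works with $e^{(\kappa(q)+\varepsilon)D}$ observations, if the recorded marginals are known (Theorem 2).
- Nonnegative, outcome-free weights fail to remove the bias with $e^{(1-\varepsilon)D/q}$ observations (Theorem 3).

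The exponents do not depend on the shape of the marginals. In the illustration, $\kappa(0.1)\approx3.01$. Losing nine confounders in ten thus roughly cubes the sample size, whereas nonnegative weighting needs at least its tenth power.

## 2 Background

We observe $n$ independent individuals from each group $t\in\{0,1\}$. In group $t$ the confounders $X=(X_1,\dots,X_d)$ have law $P_t$, the observed outcome is $Y=Y^t$, and expectations are written $\mathbb E_t$. We assume ignorability given all of $X$: the conditional law of $(Y^0,Y^1)$ is the same in both groups. It is otherwise arbitrary. For the population that mixes the groups equally, the problem is

$$\mathcal H_0:P_{Y^1}=P_{Y^0}\qquad\text{versus}\qquad \mathcal H_1:P_{Y^1}\ne P_{Y^0}.$$

Each index $j$ enters the *recorded set* $J$ independently with probability $q\in(0,1)$. The set is independent of the data and is the same for all individuals. The analyst sees $J$, the coordinates $X_J$, the groups and the outcomes. Unless stated otherwise, the analyst knows $q$ and the marginal laws of the recorded confounders. All probabilities include the draw of $J$.

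### 2.1 Preliminaries on Kernels and Weak Confounders

Let $k$ be a kernel on outcomes with $k(y,y)\le1$ and a separable reproducing kernel Hilbert space, and let $\phi(y)=k(y,\cdot)$. The maximum mean discrepancy is $\mathrm{MMD}=\|\mathbb E\phi(Y^1)-\mathbb E\phi(Y^0)\|$. For characteristic kernels it vanishes exactly under $\mathcal H_0$ [8].

Suppose that $P_t=\bigotimes_jP_{tj}$, with $P_{0j}$ and $P_{1j}$ mutually absolutely continuous. Put

$$a_j=\frac{dP_{0j}}{dP_{1j}}-1,\quad b_j=\frac{dP_{1j}}{dP_{0j}}-1,\quad v_j=\mathbb E_1a_j^2,\quad v_j'=\mathbb E_0b_j^2,\quad D=\mathrm{KL}(P_0\|P_1).$$

For $\tau\le1/2$, we call the pair **$\tau$-weak** if it has this product form and

$$\mathbb E_1|a_j|^3\le\tau v_j<\infty,\qquad \mathbb E_0|b_j|^3\le\tau v'_j<\infty\qquad\text{for all }j. \tag{1}$$

This Lyapunov condition limits the influence of each confounder on selection. It does not limit their combined influence $D$, or their effect on the outcome.

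## 3 A Threshold for the Sample Size

The lower bound applies to every sequence of weak confounder laws whose divergence grows.

**Theorem 1** (Lower bound for all tests). *Fix $q\in(0,1)$, $\varepsilon>0$ and $\delta\in(0,1/2)$. Take any sequence of $\tau$-weak pairs with $\tau\to0$ and $D\to\infty$, and suppose that*

$$\log n\le(\kappa(q)-\varepsilon)D .$$

*Then, eventually, there are two models with outcomes in $\{-1,1\}$ such that:*

1. *In the first, $Y^0=Y^1$ for every individual.*
2. *In the second, $\Pr(Y^0=1)\ge1-\delta$ and $\Pr(Y^1=-1)\ge1-\delta$ in each group.*
3. *The total variation distance between the laws of the observed data tends to zero.*

*Hence the power of any test exceeds its type I error by at most $o(1)$, even if it knows $P_0$ and $P_1$ completely.*

All proofs of numbered results are in Supplement A.

A Gaussian heuristic explains the constant. The standardized log-likelihood ratio $Z$ is roughly $\mathcal N(0,1)$ in group 1 and $\mathcal N(\Delta,1)$ in group 0, where $\Delta^2=2D$. Hiding confounders smooths functions of $Z$. With $s=\sqrt{1-q^2}$, the smoothing operator has Hermite functions as singular functions, and its squared singular values decay like $e^{-s\kappa(q)l}$. A bump at $\Delta$ consists of Hermite functions of order $l\approx\Delta^2/(2s)$. Group 1 therefore sees it with strength $e^{-\kappa(q)D}$. This is far below the accuracy of the central limit theorem, so the proofs use bounds in the complex plane instead.

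### 3.1 Hypothesis testing with signed weights

Define $e_m(X_J)$ by

$$\prod_{j\in J}(1+u\,a_j/q)=\sum_m u^me_m .$$

At $u=1$ this gives the *product weight*, whose average over $J$ is $dP_0/dP_1$. It turns out to be too variable, and we damp its expansion.

Given $\varepsilon>0$, choose $r\in(0,q)$ and $\eta\in(0,1)$ with $(1+\eta)^2\kappa(r)<\kappa(q)+\varepsilon$. Set

$$s=\sqrt{1-r^2},\qquad \Delta^2=\frac{2(1+\eta)\log n}{\kappa(q)+\varepsilon},\qquad L=\Big\lfloor\frac{(1+\eta)\Delta^2}{2s}\Big\rfloor .$$

Let $F$ be the orthogonal projection in $L^2(\mathbb R)$ of the $\mathcal N(\Delta,1)$ density onto the functions $z^le^{-z^2/(2s)}$, $0\le l\le L$. Let $\mathrm{He}_m$ be the monic Hermite polynomials for the standard normal law. Our weight for group 1 is

$$W=\sum_{m}\Delta^{-m}\Big(\int \mathrm{He}_m(z)F(z)\,dz\Big)e_m . \tag{2}$$

The weight $W'$ for group 0 is defined with $b_j$ in place of $a_j$. If $\Delta<1$, set $W=W'=0$. The statistic is

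$$\widehat{\mathrm{WMMD}}=\Big\|\frac1n\sum_{i:t_i=1}\frac{1+W(x_i)}2\phi(y_i)-\frac1n\sum_{i:t_i=0}\frac{1+W'(x_i)}2\phi(y_i)\Big\| .$$

It does not require $D$, $d$ or the hidden marginals.

**Theorem 2** (Attaining the threshold). *Fix $q\in(0,1)$ and $\varepsilon>0$. There are $\tau_0,c,C>0$, depending only on $q$ and $\varepsilon$, such that the following holds. If the pair is $\tau$-weak with $\tau\le\tau_0$ and*

$$\log n\ge(\kappa(q)+\varepsilon)D,$$

*then for all outcome laws*

$$\big(\mathbb E|\widehat{\mathrm{WMMD}}-\mathrm{MMD}|^2\big)^{1/2}\le E_n:=\tau\sqrt{p/q}+Cn^{-c}.$$

By Markov's inequality, rejecting above $E_n/\sqrt\alpha$ gives level $\alpha$. The power is at least $1-\beta$ whenever $\mathrm{MMD}>E_n(\alpha^{-1/2}+\beta^{-1/2})$. In particular, every fixed separation is detected as $\tau\to0$ and $n\to\infty$, so the exponent in Theorem 1 is exact.

### 3.2 The cost of nonnegative weights

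The WMMD of [3] uses nonnegative weights obtained by kernel mean matching [9]. No choice of kernel or weight cap brings such weights to the threshold.

**Theorem 3** (Threshold for nonnegative weights). *Fix $q,\varepsilon\in(0,1)$ and a sequence of $\tau$-weak pairs with $\tau\to0$ and $D\to\infty$.*

1. *If $\log n\le(1-\varepsilon)D/q$, there is a model with $Y^0=Y^1\in\{-1,1\}$ and $\Pr(Y^1=1\mid T=0)\to1$ in which*
$$\sum_{i:t_i=1}W_i\,\phi(y_i)\to\phi(-1)\quad\text{in probability}.$$
*This holds for all weights $W_i\ge0$ that sum to one and depend only on $J$ and the recorded covariates of the two samples.*
2. *If $\log n\ge(1+\varepsilon)D/q$ and $dP_{0j}/dP_{1j}\ge p$ for all $j$, the normalized product weights are nonnegative and estimate $\mathbb E_0\phi(Y^1)$ consistently, uniformly over outcome laws.*

In part 1 the treatment has no effect. Yet the distance between the reweighted group 1 and group 0 tends to $\|\phi(1)-\phi(-1)\|$, the largest MMD possible for binary outcomes.

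Writing $1/q=\cosh x$ gives $\kappa(q)=x\coth x<\cosh x$, so the gap is strict for every $q$. As $q\to0$, $\kappa(q)$ grows only like $\log(2/q)$.

| Hidden proportion $p$ | 0.2 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Optimal exponent $\kappa(q)$ | 1.16 | 1.52 | 3.01 | 5.30 |
| Nonnegative weights, $1/q$ | 1.25 | 2 | 10 | 100 |

Table 1: The two exponents of $e^D$.

### 3.3 Estimating the marginals

For Gaussian confounders, learning the marginals does not change the exponent.

**Corollary 1** (Unknown Gaussian marginals). *Fix $q\in(0,1)$ and $\varepsilon>0$. Let the confounders be independent Gaussians within each group, with unknown means and variances. Suppose that their standardized mean differences and log variance ratios tend to zero uniformly, that $D\to\infty$, and that $\log d=o(D)$. If $\log n\ge(\kappa(q)+\varepsilon)D$, the MMD can be estimated consistently from $q$, $\varepsilon$ and the data, uniformly over outcome laws.*

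## 4 Relationships to Importance Sampling and Other Corrections

Chatterjee and Diaconis [4] prove that the importance sampling estimator has a cut-off at $\log n\approx D$ when the log-likelihood ratio concentrates. Their result concerns fully observed variables, and it agrees with the limit $\kappa(q)\to1$ as $q\to1$. For $q<1$, Theorem 3 describes the analogous cut-off for nonnegative weights. Theorems 1 and 2 show that the information threshold lies strictly below it.

**Related work.** Random recording of confounders was introduced for linear index models by Altonji, Elder and Taber [2]. Independent inclusion indicators appear in [1], and [7] uses covariate sampling to compare sensitivity parameters in linear regression. Loh and Vansteelandt [13] argue that a known recording mechanism permits extrapolation to the fully adjusted effect, and develop a heuristic procedure. The idea of extrapolating is theirs. Our contribution is the sample size it requires.

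Several tools are borrowed. Dividing by $q$ is the Horvitz–Thompson device [10]. Weights whose average is the true weight are used for error-prone covariates in [14], and imaginary Gaussian noise is a standard way to undo measurement error [5, 16]. Hermite functions give lower bounds for normal mixtures in [12], and complex analysis gives sample complexities for inverting erasures in [15].

## 5 Examples

### 5.1 Gaussian shifts in mean and variance

The synthetic design of [3] has $P_0=\mathcal N(0,I)$ and $P_1=\mathcal N(\mu\mathbf 1,\sigma^2I)$. For small shifts, $a_j$ and $b_j$ equal their first-order score terms up to a quadratic remainder in $L^3$. Hence (1) holds with $\tau=O(|\mu|+|\sigma^2-1|)$, and

$$D=(1+O(\tau))\,d\,\big(\mu^2/2+(\sigma^2-1)^2/4\big).$$

Mean shifts and variance shifts thus have the same threshold in terms of $D$. This is a statement about small shifts in many coordinates. It makes no prediction for the 20-dimensional simulations of [3].

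### 5.2 What if the confounders are strong or dependent?

Let $\lfloor1/q\rfloor$ confounders be $\mathcal N(\pm\mu/2,1)$ in the two groups, with $0<\mu\le\sqrt q$ small. In one model, $Y^0=Y^1$ is the sign of their sum. In another, $Y^t$ is independent of $X$ and has the law that this sign has in group $t$.

The data laws coincide whenever all these confounders are hidden, which has probability at least $p/4$. For a fixed kernel that separates $\pm1$, the two MMDs differ by order $\mu/\sqrt q$. Every estimator therefore has worst-case root mean squared error at least of order $\mu\sqrt{p/q}$, whatever $n$ is. So the first term in Theorem 2 has the right order.

Independence cannot simply be dropped either. On $\{-1,1\}^d$, $d\ge2$, take $P_t(x)=2^{-d}(1+(-1)^t\prod_jx_j/2)$, whose marginals are all uniform. The null model $Y^0=Y^1=\prod_jX_j$ and the alternative with independent $Y^t$ of mean $(-1)^t/2$ give the same data law as soon as one coordinate is hidden.

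## 6 Conclusions

For weak, independent confounders recorded at random with known probability, hiding raises the sample size from $e^D$ to $e^{\kappa(q)D}$, up to factors $e^{o(D)}$. No test improves on this exponent. A weighted kernel test attains it when the recorded marginals are known, and outcome-free weights must take negative values to remove the bias at that sample size. We have not determined the subexponential factors, and the guarantees are averages over the recorded set.

## Supplement A: Proofs

Constants $c,C>0$ depend only on fixed parameters such as $q,\varepsilon,r,\eta,\delta$. They never depend on $n$, $d$, $\tau$ or $\Delta$. We write $N$ for a standard normal variable, $V=\sum_jv_j$ and $V'=\sum_jv_j'$.

Condition (1) implies

$$v_j,v_j'\le\tau^2,\qquad 1-\tau\le V'/V\le(1-\tau)^{-1},\qquad |D-V/2|\le\tau V/2 . \tag{3}$$

The first bound is Jensen's inequality. The second follows from $v_j'=\mathbb E_1[a_j^2/(1+a_j)]\ge\mathbb E_1[a_j^2(1-a_j)]$ and symmetry. The third follows from $|(1+a)\log(1+a)-a-a^2/2|\le|a|^3/2$ for $a>-1$.

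### A.1 Hermite functions

Fix $r\in(0,1)$, and put $s=\sqrt{1-r^2}$, $\rho=r/(1+s)$ and $l_*=\Delta^2/(2s)$. Then $\rho=e^{-s\kappa(r)}$ and $\rho^2=(1-s)/(1+s)$. The Hermite functions $\psi_l$ are defined by

$$\Psi_\zeta(z):=\sum_{l\ge0}\psi_l(z)\frac{\zeta^l}{\sqrt{l!}}=(\pi s)^{-1/4}\exp\Big(\frac{\zeta^2}2-\frac{(z-\sqrt{2s}\,\zeta)^2}{2s}\Big).$$

We use the following classical facts [11, 17]. The $\psi_l$ are an orthonormal basis of $L^2(\mathbb R)$, and $\sup_{l,z}|\psi_l(z)|\le C$. Expansions of Schwartz functions converge in the Schwartz topology. For $|\theta|<1$, Mehler's formula states that

$$\sum_l\theta^l\psi_l(z)\psi_l(z')=\frac{1}{\sqrt{\pi s(1-\theta^2)}}\exp\Big(-\frac{1-\theta}{1+\theta}\frac{(z+z')^2}{4s}-\frac{1+\theta}{1-\theta}\frac{(z-z')^2}{4s}\Big).$$

At $\theta=\rho$ the right side is proportional to the density of a standard normal pair $(N,N')$ with correlation $r$. That density therefore equals

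$$\sum_l\lambda_l\psi_l(z)\psi_l(z'),\qquad \lambda_l=\lambda_0\rho^l, \tag{4}$$

where $\lambda_0>0$ depends only on $r$.

**Lemma 1.** *Fix $b\ge1$ and $\eta\in(0,1)$. The coefficients $c_l$ of the $\mathcal N(\Delta,b^2)$ density satisfy*

$$\sum_{|l-l_*|>\eta l_*}|c_l|\le Ce^{-c\Delta^2}.$$

*If $b=1$, they also satisfy $|c_l|\le C\rho^{3l/4}e^{C\Delta^2}$.*

*Proof.* Put $A(\theta)=(1+\theta)s+(1-\theta)b^2$. Integrating Mehler's formula against the density in both variables gives

$$\sum_l\theta^lc_l^2=\sqrt{\frac{s}{\pi A(\theta)A(-\theta)}}\;\exp\Big(\frac{(\theta-1)\Delta^2}{A(\theta)}\Big).$$

The right side is analytic for $|\theta|<(b^2+s)/(b^2-s)$, so the identity holds on that disc. For real $\theta$ near 1 it yields

$$c_l^2\le C_\theta\exp\{(l_*-l)\log\theta+Cl_*(\theta-1)^2\}.$$

Take a fixed $\theta$ slightly above 1 for $l>(1+\eta)l_*$, and slightly below 1 for $l<(1-\eta)l_*$. Summing the geometric series gives the first claim. For $b=1$ the disc has radius $\rho^{-2}$, and $\theta=\rho^{-3/2}$ gives the second. ∎

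### A.2 The product weight at complex arguments

Define the random polynomial

$$G(u)=\mathbb E_1\Big[\phi(Y)\prod_{j\in J}(1+ua_j/q)\,\Big|\,J\Big]=\sum_mG_mu^m ,$$

with values in the complexified Hilbert space. Write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. The $e_m$ are orthogonal under $P_1$, and

$$\|G_m\|_2^2\le\mathbb E_1e_m^2=\sum_{|A|=m}\prod_{j\in A}\frac{v_j}q\le\frac{(V/q)^m}{m!}. \tag{5}$$

**Lemma 2.**

1. *If $\tau^2p/q\le1$, then $\|G(1)-\mathbb E_0\phi(Y^1)\|_2\le\tau\sqrt{p/q}$.*
2. *For all $u\in\mathbb C$, $\|G(u)\|_2^2\le\exp(V|u|^2/q)$.*
3. *For $|u|\le R$, $\|G(u)\|_2^2\le\exp\{V((\operatorname{Im}u)^2+C_R\tau)\}$.*

*Proof.* (1) Let $\xi_j=\mathbf 1\{j\in J\}/q-1$. These variables are independent and centered, with variance $p/q$. Since $1+\mathbf 1\{j\in J\}a_j/q=(1+a_j)(1-\xi_jb_j)$, ignorability gives

$$G(1)=\mathbb E_0\Big[\phi(Y^1)\prod_j(1-\xi_jb_j)\,\Big|\,J\Big].$$

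With $b_A=\prod_{j\in A}b_j$, the squared error is therefore

$$\sum_{A\ne\emptyset}(p/q)^{|A|}\,\|\mathbb E_0[\phi(Y^1)b_A]\|^2 .$$

The $b_A$ are orthogonal under $P_0$, with $\mathbb E_0b_A^2\le\tau^{2|A|}$. By Bessel's inequality the sum is at most $\max_{m\ge1}(\tau^2p/q)^m=\tau^2p/q$.

(2) Jensen's inequality gives $\|G(u)\|_2^2\le\prod_j(1+|u|^2v_j/q)$.

(3) Let $(X',Y')$ be an independent individual from group 1, and put $a_j'=a_j(X_j')$. Averaging over $J$ first gives

$$\|G(u)\|_2^2=\mathbb E\Big[k(Y,Y')\prod_j(1+w_j)\Big]\le\prod_j\mathbb E|1+w_j|,$$

where $w_j=ua_j+\bar ua_j'+|u|^2a_ja_j'/q$. Every complex $w$ satisfies

$$|1+w|\le1+\operatorname{Re}w+\tfrac12(\operatorname{Im}w)^2+C|w|^3 .$$

This is Taylor's theorem for $|w|\le1/2$, and the triangle inequality otherwise. Now $\mathbb Ew_j=0$ and $\operatorname{Im}w_j=(\operatorname{Im}u)(a_j-a_j')$. Also $\mathbb E|w_j|^3\le C_R\tau v_j$ by (1) and (3). Hence $\mathbb E|1+w_j|\le1+v_j((\operatorname{Im}u)^2+C_R\tau)$. ∎

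### A.3 Proof of Theorem 2

Use the parameters of Section 3.1. We may assume $\Delta\ge1$, since the remaining values of $n$ are covered by enlarging $C$. By (3), a small $\tau_0$ ensures $V,V'\le\Delta^2$ and $\tau^2p/q\le1$. Let $c_l$ be the coefficients of the $\mathcal N(\Delta,1)$ density $\gamma$, so that $F=\sum_{l\le L}c_l\psi_l$.

**Variance.** For any finite sum $H=\sum_l\alpha_l\psi_l$ we have

$$\sum_m\frac{(\int\mathrm{He}_mH)^2}{r^m\,m!}=\sum_l\frac{\alpha_l^2}{\lambda_l}. \tag{6}$$

To see this, let $\tilde H=\sum_l\alpha_l\psi_l/\lambda_l$. By (4),

$$\int\mathrm{He}_mH=\mathbb E[\mathrm{He}_m(N)\tilde H(N')]=r^m\,\mathbb E[\mathrm{He}_m(N)\tilde H(N)].$$

The left side of (6) is then the Hermite polynomial expansion of $\mathbb E[\tilde H(N)\tilde H(N')]$. By (4) again, this expectation equals the right side.

Combining (2), (5), (6) and $r<q$ gives

$$\mathbb E_1W^2\le\sum_{l\le L}\frac{c_l^2}{\lambda_l}\le C\rho^{-L}\le Ce^{(1+\eta)\kappa(r)\Delta^2/2}\le Cn^{1-c}. \tag{7}$$

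**Bias.** Define the polynomial $g(z)=\sum_mG_m\Delta^{-m}\mathrm{He}_m(z)$, and let $g_l=\int g\psi_l$. Then $\mathbb E_1[W\phi(Y)\mid J]=\int gF$. Since $\int\mathrm{He}_m\gamma=\Delta^m$, also $G(1)=\int g\gamma$. Thus

$$G(1)-\mathbb E_1[W\phi(Y)\mid J]=\sum_{l>L}c_lg_l . \tag{8}$$

By (5), (6) and Cauchy–Schwarz, $\|g_l\|_2\le(1-r/q)^{-1/2}\lambda_l^{-1/2}$. The second part of Lemma 1 then provides a constant $M$ such that the terms with $l>M\Delta^2$ contribute at most $Ce^{-\Delta^2}$ to the norm of (8).

For the remaining terms we need a sharper bound. The generating function of the Hermite polynomials gives $\mathbb E\,\mathrm{He}_m(x+\sqrt sN)=\mathbb E(x+i\sqrt{1-s}\,N)^m$ for complex $x$. Therefore

$$\sum_lg_l\frac{\zeta^l}{\sqrt{l!}}=\int g\Psi_\zeta=(4\pi s)^{1/4}e^{\zeta^2/2}\,\mathbb E_N\,G(U/\Delta),\qquad U=\sqrt{2s}\,\zeta+i\sqrt{1-s}\,N .$$

Let $|\zeta|^2\le M\Delta^2$, and split the expectation at $|N|=R\Delta$.

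On $|N|>R\Delta$, Lemma 2(2) bounds the norm of the integrand by $e^{|U|^2/(2q)}$. Since $1-s\le r^2<q$, this part contributes at most 1 for a large constant $R$.

On $|N|\le R\Delta$, the argument $U/\Delta$ is bounded. By Lemma 2(3), this part contributes at most

$$e^{C\tau\Delta^2}\,\mathbb E\exp\Big\{\tfrac12\big(\sqrt{2s}\operatorname{Im}\zeta+\sqrt{1-s}\,N\big)^2\Big\}=s^{-1/2}e^{(\operatorname{Im}\zeta)^2+C\tau\Delta^2}.$$

Because $\operatorname{Re}(\zeta^2)/2+(\operatorname{Im}\zeta)^2=|\zeta|^2/2$, we obtain $\|\int g\Psi_\zeta\|_2\le Ce^{|\zeta|^2/2+C\tau\Delta^2}$. Cauchy's estimate on $|\zeta|^2=l$ and Stirling's formula give

$$\|g_l\|_2\le Cl^{1/4}e^{C\tau\Delta^2},\qquad 1\le l\le M\Delta^2 .$$

By the first part of Lemma 1, the norm of (8) is now at most $C\Delta^{1/2}e^{(C\tau-c)\Delta^2}+Ce^{-\Delta^2}$. For small $\tau_0$ this is at most $Cn^{-c}$, with a new constant $c$.

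**Conclusion.** The first average in $\widehat{\mathrm{WMMD}}$ estimates $\mathbb E\phi(Y^1)=\frac12(\mathbb E_1\phi(Y^1)+\mathbb E_0\phi(Y^1))$. Given $J$, it is an average of independent terms. By (7), (8) and Lemma 2(1), its root mean squared error is at most

$$\tfrac12\big(\tau\sqrt{p/q}+Cn^{-c}\big)+\frac{1+(\mathbb E_1W^2)^{1/2}}{2\sqrt n}\le\tfrac12\tau\sqrt{p/q}+Cn^{-c}.$$

The second average is treated symmetrically, and the triangle inequality finishes the proof. ∎

### A.4 Proof of Theorem 1

Here we use Section A.1 with $r=q$, and $\Delta$ is redefined below. Limits are taken along the given sequence.

**A bounded selection index.** Let $\tilde a_j$ be $a_j\mathbf 1\{|a_j|\le\sqrt\tau\}$ minus its $P_1$-mean. Then $|\tilde a_j|\le2\sqrt\tau$, and (1) gives $\mathbb E_1(a_j-\tilde a_j)^2\le\sqrt\tau\,v_j$. Hence $\mathbb E_1\tilde a_j^2$ and $\mathbb E_0\tilde a_j=\mathbb E_1[a_j\tilde a_j]$ both equal $(1+o(1))v_j$, uniformly in $j$.

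The same holds for $\operatorname{Var}_0\tilde a_j$, because $|\mathbb E_1[a_j\tilde a_j^2]|\le2\sqrt\tau\,\mathbb E_1|a_j\tilde a_j|=o(v_j)$ and $v_j^2=o(v_j)$. Put

$$\Delta^2=\sum_j\mathbb E_0\tilde a_j=(2+o(1))D,\qquad Z=\Delta^{-1}\sum_j\tilde a_j .$$

Both $Z$ under $P_1$ and $\Delta-Z$ under $P_0$ then have the following property.

**(P)** The variable is a sum $\sum_jz_j(X_j)$ of independent centered terms, with $\max_j\|z_j\|_\infty=o(1/\Delta)$ and total variance $1+o(1)$.

For such a variable $Z$, define the seminorm

$$\|f\|_*^2=\mathbb E\big|\mathbb E[f(Z)\mid J,X_J]\big|^2 .$$

**Lemma 3.** *Under (P), $\|\psi_l\|_*^2\le\rho^le^{o(\Delta^2)}$, uniformly for $1\le l\le2l_*$.*

*Proof.* Obtain $Z'$ from $Z$ by resampling the coordinates outside $J$. Then $\|f\|_*^2=\mathbb E[f(Z)\overline{f(Z')}]$.

The vector $(Z,Z')$ is a sum of independent centered vectors of size $o(1/\Delta)$. The $j$th has covariance $\sigma_j^2\Sigma$, where $\sigma_j^2=\operatorname{Var}z_j$ and $\Sigma=\begin{pmatrix}1&q\\q&1\end{pmatrix}$. For $\omega\in\mathbb C^2$ with $|\omega|=O(\Delta)$, its moment generating function is $1+\sigma_j^2(\omega^\top\Sigma\omega/2+o(\Delta^2))$. Since $\sigma_j^2\Delta^2=o(1)$, multiplying over $j$ gives

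$$\Phi(\omega):=\mathbb Ee^{\omega_1Z+\omega_2Z'}=\exp\{\omega^\top\Sigma\omega/2+o(\Delta^2)\}, \tag{9}$$

uniformly on that range.

Let $|\zeta|^2\le2l_*/\rho$. Put $w=\sqrt{2s}\,(\zeta,\bar\zeta)^\top$, $A=sI+\Sigma$ and $\omega=A^{-1}w+iy$ for $y\in\mathbb R^2$. For every $x\in\mathbb C^2$, Gaussian integration gives

$$e^{-x^\top x/(2s)}=\frac s{2\pi}\int e^{s\omega^\top\omega/2+\omega^\top x}\,dy .$$

Applying this with $x=(Z,Z')^\top-w$ yields

$$\|\Psi_\zeta\|_*^2=\frac{\sqrt s}{2\pi^{3/2}}\,e^{\operatorname{Re}(\zeta^2)}\int e^{s\omega^\top\omega/2-\omega^\top w}\,\Phi(\omega)\,dy. \tag{10}$$

Suppose first that $\Phi$ is replaced by its Gaussian version $e^{\omega^\top\Sigma\omega/2}$. The integrand becomes $\exp(-w^\top A^{-1}w/2-y^\top Ay/2)$, which has constant phase. Taking absolute values inside the integral therefore loses nothing. By (4), the value of (10) in this case is

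$$\mathbb E[\Psi_\zeta(N)\Psi_{\bar\zeta}(N')]=\lambda_0e^{\rho|\zeta|^2}.$$

Return to the true $\Phi$. By (9), for any fixed $R$ the region $|y|\le R\Delta$ contributes at most $e^{\rho|\zeta|^2+o(\Delta^2)}$ to (10). For all $y$ we have $|\Phi(\omega)|\le\Phi(\operatorname{Re}\omega)\le e^{C\Delta^2}$. The integrand, including its prefactor, is thus at most $e^{C\Delta^2-s|y|^2/8}$. For a large constant $R$, the region $|y|>R\Delta$ contributes at most 1.

We conclude that $\|\Psi_\zeta\|_*^2\le e^{\rho|\zeta|^2+o(\Delta^2)}$. Cauchy's estimate on $|\zeta|^2=l/\rho$ gives

$$\|\psi_l\|_*^2\le l!\,(\rho/l)^le^{l+o(\Delta^2)}=\rho^le^{o(\Delta^2)}.\qquad∎$$

**A bump that one group cannot see.** Choose $\eta\in(0,1)$ with $\eta\kappa(q)<\varepsilon$. Let $f(z)=e^{-\delta(z-\Delta)^2/2}$, and let $h$ be its projection onto the $\psi_l$ with $|l-l_*|\le\eta l_*$. Lemma 1 with $b^2=1/\delta$, together with the uniform bound on the $\psi_l$, gives $\|h-f\|_\infty\to0$.

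The coefficients of $f$ are bounded, and $h$ has $O(\Delta^2)$ terms. Lemma 3 therefore gives

$$\|h\|_*^2\le\rho^{(1-\eta)l_*}e^{o(\Delta^2)}=e^{-(1-\eta)\kappa(q)D+o(D)}=o(1/n). \tag{11}$$

This holds both for $Z$ under $P_1$ and for $\Delta-Z$ under $P_0$.

**The two models.** Put

$$m_\pm(X)=(1-\delta)\big(h(Z)\pm h(\Delta-Z)\big).$$

Since $f(z)+f(\Delta-z)\le1+e^{-\delta\Delta^2/8}$, eventually $|m_\pm|\le1-\delta/2$. In the first model, let $Y^0=Y^1$ be a sign with conditional mean $m_-$. In the second, let $Y^0$ have conditional mean $m_+$, and let $Y^1=-Y^0$.

By (P), both $\mathbb E_0f(Z)$ and $\mathbb E_1f(\Delta-Z)$ are at least $1-\delta/2-o(1)$. So eventually $\mathbb E_tm_+\ge1-2\delta$ for $t=0,1$, which proves the second assertion of the theorem.

The conditional means of the observed outcome in the two models differ by $2(1-\delta)h(Z)$ in group 1, and by $2(1-\delta)h(\Delta-Z)$ in group 0. The law of $J$ and the recorded covariates is the same in both models. The Kullback–Leibler divergence between signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$.

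By the chain rule, the divergence between the two data laws is at most $8n/\delta$ times the sum of the two squared seminorms in (11). This tends to zero, and Pinsker's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

(1) Use $Z=\sum_jz_j$ and $\Delta$ from Section A.4, and choose $\delta\in(0,1/2)$ with $(1-2\delta)^2>1-\varepsilon$. Let $Y^0=Y^1$ equal $1$ if $Z>(1-\delta)\Delta$, and $-1$ otherwise. Chebyshev's inequality gives $\Pr(Y^1=1\mid T=0)\to1$.

Let $Z_J=\sum_{j\in J}z_j$. As in (9), $\mathbb E_1e^{\omega Z_J}=e^{q\omega^2/2+o(\Delta^2)}$ for real $\omega=O(\Delta)$. Chernoff's bound and a union bound show that some individual of group 1 has $Z_J>(1-2\delta)\Delta$ with probability at most

$$n\exp\{-(1-2\delta)^2D/q+o(D)\}\to0 .$$

Condition on $J$ and all recorded covariates, outside this event. Each hidden part $Z-Z_J$ in group 1 has mean zero and variance at most 2. Each individual of that group therefore has outcome 1 with conditional probability at most $2/(\delta\Delta)^2$. The weights are now fixed, nonnegative and sum to one, so the expected total weight on outcome 1 obeys the same bound. This proves the claim.

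(2) Let $W=\prod_{j\in J}(1+a_j/q)$, which is nonnegative by assumption. Fix $0<\eta<\varepsilon$. For $x\ge-1$,

$$(1+x)^{1+\eta}\le1+(1+\eta)x+\tfrac12\eta(1+\eta)x^2+C|x|^3 .$$

Together with (1) and (3), this gives

$$K:=n^{-\eta}\,\mathbb E_1W^{1+\eta}\le n^{-\eta}e^{\eta(1+\eta)D/q+o(D)}\to0 .$$

Both $\mathbb E_1[W;W>n]$ and $n^{-1}\mathbb E_1[W^2;W\le n]$ are at most $K$. Splitting at $W=n$ and conditioning on $J$ therefore gives

$$\mathbb E\Big\|\frac1n\sum_{i:t_i=1}W(x_i)\phi(y_i)-G(1)\Big\|\le2K+\sqrt K\to0 .$$

Lemma 2(1) shows that the weighted average estimates $\mathbb E_0\phi(Y^1)$ consistently. The same argument with $\phi\equiv1$ shows that the average weight tends to one, so normalization preserves consistency. ∎

### A.6 Proof of Corollary 1

Estimate each mean and variance from the first half of each sample. For the analysis only, do this for the hidden coordinates too. The resulting Gaussian product laws $\hat P_t$ are independent of $J$.

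The squared standardized estimation errors sum to $O_P(d/n)$, and $d=n^{o(1)}$. It follows that $\mathrm{KL}(P_t\|\hat P_t)=O_P(d/n)$. By the expansion in Section 5.1, the fitted pair is $\hat\tau$-weak with $\hat\tau=o_P(1)$, and its divergence is $(1+o_P(1))D$.

Choose $\eta>0$ with $(1-\eta)(\kappa(q)+\varepsilon)>\kappa(q)+\varepsilon/2$. Keep $n'=\lfloor n^{1-\eta}\rfloor$ individuals from each second half. Consider the model with covariate laws $\hat P_t$ and the true conditional outcome laws. Since $n'd/n\to0$, its data law is within $o_P(1)$ in total variation of the law of the retained data. Its MMD is within $o_P(1)$ of the true MMD.

Conditionally on the first halves, Theorem 2 applies to this model with sample size $n'$ and slack $\varepsilon/2$, with probability tending to one. The resulting statistic uses only the fitted marginals in $J$, and it is consistent for the true MMD. ∎
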